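# The Schrödinger bridge problem with incomplete information for diffusions: uniqueness, capacity, and Hellinger limits of small sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Schrödinger bridge problem in which a density is observed over time on part of the space, while its initial value and total mass are unknown. The prior is a diffusion with smooth incompressible drift on a torus of dimension at most three. The readings come from a smooth positive field of constant mass, which need not follow the prior. We prove that solutions exist and that the optimal source is determined exactly up to the unobservable subspace of the prior. In particular, every open observation window gives uniqueness. We then classify the limits of arbitrary sequences of sensor layouts. Along a subsequence, either the constraints relax to a Hellinger penalty with a possibly infinite weight, or the capacity of the sensors vanishes and the bridge reduces to a minimum Hellinger distance fit of the uncorrected prior. For a periodic array of $N\to\infty$ sensors of radius $r$ in three dimensions and a misspecified prior, the total mass is recovered if and only if $Nr\to\infty$.

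## I. Introduction

A Schrödinger bridge reconciles a stochastic model of particle motion with observed particle distributions. It does so by changing the law of the trajectories as little as possible in relative entropy [4]. This makes it attractive for estimation when the transport model is only approximately known.

In contamination tracking, the distribution is seen only at a few sensors. Finite-state bridges with such observations were studied in [2], with a known initial distribution, and in [3], with a known total mass. Mascherpa, Molnö, Kallesøe and Karlsson [1] removed both requirements. The objective then loses strict convexity. Under a regularity assumption that provides Lagrange multipliers, they showed that optimal sources can differ only by unobservable states of the prior. They suggest that finer discretizations could improve the estimates, and they raise the questions of model error and sensor placement.

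These questions lead to continuous time and space, where two difficulties appear. First, there are infinitely many constraints, and multipliers are not known to exist. The optimal drift is only known to have finite energy, so standard unique continuation theorems do not apply to it. Second, a sensor that occupies one cell shrinks to a point under refinement, and in dimensions two and three a diffusion never hits a given point. It is then unclear what the method computes.

The continuous theory covers full marginals prescribed at all times [7]–[9]. Recent work also treats endpoint marginals of which only some coordinates are observed [5], [6]. To our knowledge, the problem with a free source and a spatial observation region has not been treated. For quadratic energies, constraints on many small sets are known to produce a zero-order term in the limit [10]–[12], and we build on this static theory. Costs of the form capacity times a squared difference of square roots appear in large deviations for occupation times of stationary particle systems [13], [14].

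In this work, the prior is a diffusion on the torus of dimension $d\le3$ with smooth divergence-free drift. The data are smooth and positive, with constant mass. Under these assumptions, our contributions are the following.

1. We prove existence and describe the whole optimal set (Theorem 1). The result covers windows, surfaces, point sensors in one dimension, and soft constraints. Its proof uses no multipliers.
2. We determine all subsequential limits of the estimator as the sensor layout varies (Theorems 2 and 3). Each is a bridge problem with a Hellinger penalty or a minimum Hellinger distance estimator in the sense of Beran [15].
3. We find the exact threshold at which a periodic array of small sensors overcomes model error (Corollary 3). Below it, the total mass is strictly underestimated.

Section II collects background. Section III formulates the problem and treats existence and uniqueness. Section IV contains the limit theorems, Section V applies them to small sensors, and Section VI concludes.

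## II. Background

### A. Notation

Let $\mathbb T=\mathbb R^d/\mathbb Z^d$ with $d\in\{1,2,3\}$, and let $k_t$ be the heat kernel of $\Delta$ on $\mathbb T$. Integrals with no indicated measure are Lebesgue integrals. The norm of $L^2(I\times\mathbb T)$ is $\|\cdot\|_I$, and we omit $I=(0,T)$. For finite measures,
$$\mathcal D(P|Q)=\int(\varphi\log\varphi-\varphi+1)\,dQ,\qquad \varphi=dP/dQ,$$
with value $+\infty$ unless $P\ll Q$. Densities satisfy $\int(\sqrt p-\sqrt q)^2\le\mathcal D(p|q)$. We write $H(p)=\int p\log p$ and set $0\cdot\infty=0$.

### B. Relative entropy for diffusions

Let $b$ be a smooth vector field on $[0,T]\times\mathbb T$ with $\operatorname{div}b=0$. Let $R_x$ be the law of $dX_t=b(t,X_t)dt+\sqrt2\,dW_t$ with $X_0=x$, and put $R_\mu=\int R_x\,\mu(dx)$. The marginal density $u_\mu$ of $R_\mu$ solves
$$\partial_tu=\Delta u-\operatorname{div}(bu).\tag{1}$$
The transition density is smooth for $t>0$ and has two-sided Gaussian bounds [18]. We write $R$ for the prior started from Lebesgue measure. All its marginals equal $1$.

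A *path measure* is a finite nonnegative measure $P$ on $C([0,T];\mathbb T)$. It has mass $|P|$, marginals $p_t$, source $P_0=p_0$, and conditional laws $P^x$ given $X_0=x$. Define
$$J(P)=\mathcal D(P|R_{P_0})=\int\mathcal D(P^x|R_x)\,P_0(dx).$$
For Markov chains this is the objective of [1]. It is convex and positively homogeneous, and
$$\mathcal D(P|R_\mu)=J(P)+\mathcal D(P_0|\mu).\tag{2}$$

A *flow* $(p,Y)$ is a weakly continuous curve of finite nonnegative measures, with densities for almost every $t$, together with a vector field $Y\in L^2((0,T)\times\mathbb T)$ such that
$$\partial_tp=\Delta p-\operatorname{div}(bp+2\sqrt p\,Y)\tag{3}$$
in distributions. We use the following standard facts. See [7], [8] for (i). Part (ii) is the entropy production identity [16], [17].

**Lemma 1.** *(i) If $J(P)<\infty$, the marginals of $P$ form a flow with $\|Y\|^2\le J(P)$. Conversely, every flow gives the marginals of a path measure with $J(P)\le\|Y\|^2$.*

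*(ii) Let $(p,Y)$ be a flow, let $u$ be a positive smooth solution of (1) on $(0,T]$, and put $G^u=\sqrt u\,\nabla\sqrt{p/u}$. Then $\mathcal D(p_t|u_t)$ is continuous on $(0,T]$. On every $I=[t_1,t_2]\subset(0,T]$, the field $G^u$ is square integrable and*
$$\|Y\|_I^2=\|G^u\|_I^2+\|Y-G^u\|_I^2+\tfrac12\big[\mathcal D(p_t|u_t)\big]_{t_1}^{t_2}.\tag{4}$$

Take $P\ne0$ and $u=u_{P_0}$. The quantity $\mathcal D(p_t|u_t)$ is at most the relative entropy of the paths on $[0,t]$, which tends to zero with $t$. Hence
$$\|G^u\|^2\le J(P),\qquad \mathcal D(p_t|u_t)\le J(P).\tag{5}$$
Next apply (4) with $u=1$, and use (5) together with $u_{P_0}(\tau)\le C|P|\tau^{-d/2}$. For small $\tau$ this gives
$$\|\nabla\sqrt p\|_{(\tau,T)}^2+\|Y-\nabla\sqrt p\|_{(\tau,T)}^2\le C\log(1/\tau),\tag{6}$$
uniformly when $J(P)$ and $|P|$ are bounded.

### C. Sensor measures and capacity

A finite measure $\nu$ on $\mathbb T$ is a *Kato measure* if $\sup_x\int_0^t(k_s*\nu)(x)\,ds\to0$ as $t\to0$. Examples are bounded densities, surface measures of smooth compact hypersurfaces, and all finite measures when $d=1$.

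Such a measure satisfies $\int f^2d\nu\le C\|f\|_{H^1}^2$ [19], so functions in $H^1$ have traces in $L^2(\nu)$. The same constant works for $\nu_\epsilon=k_\epsilon*\nu$. By density of smooth functions,
$$\int g\,|f_1^2-f_2^2|\,d\nu_\epsilon\to\int g\,|f_1^2-f_2^2|\,d\nu\tag{7}$$
for all $f_1,f_2\in H^1$ and continuous $g$.

**Definition 1.** A *sensor measure* is $m=c\nu$, where $\nu$ is a Kato measure and $c:\mathbb T\to(0,\infty]$ is Borel. Its energy is
$$E_m(f)=\int|\nabla f|^2+\int f^2dm,$$
extended by $+\infty$ to $L^2\setminus H^1$. We write $m_n\xrightarrow{\gamma}m$ if $E_{m_n}$ $\Gamma$-converges to $E_m$ in $L^2$. This means that $\liminf E_{m_n}(f_n)\ge E_m(f)$ whenever $f_n\to f$, and that every $f$ admits such a sequence with $E_{m_n}(f_n)\to E_m(f)$.

An open set $O$ corresponds to $m_O=\infty\cdot\mathbf 1_O\,dx$. Each $E_m$ is lower semicontinuous, by convexity and Fatou's lemma. Thus a constant sequence $\gamma$-converges to itself.

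**Lemma 2** ([11], [12]). *Every sequence of sensor measures has a subsequence that $\gamma$-converges to a sensor measure, possibly zero.*

The cited results are stated in $\mathbb R^d$. They are local and pass to $\mathbb T$ by a partition of unity.

The *capacity* of $m$ is
$$\operatorname{cap}(m)=\min_f\Big\{\|f\|_{H^1}^2+\int(1-f)^2dm\Big\}.$$
It is continuous under $\gamma$-convergence, and it is positive if and only if $m\neq0$. The minimizer $e$, called the equilibrium potential, satisfies $0\le e\le1$ and
$$\int(\nabla e\cdot\nabla\phi+e\phi)=\int(1-e)\phi\,dm,\qquad\phi\in H^1\cap L^2(m).\tag{8}$$
Taking $\phi=1-e$ gives $\int e=\operatorname{cap}(m)$.

## III. Problem Formulation and Properties

The following assumption on the data is in force throughout.

**Assumption 1.** The function $\rho$ is smooth and strictly positive on $[0,T]\times\mathbb T$, and its mass $M_\rho=\int\rho_t$ does not depend on $t$.

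For a sensor measure $m\ne0$, we consider
$$V(m)=\inf_PF_m(P),\qquad F_m(P)=J(P)+\int_0^T\!\!\int(\sqrt{p_t}-\sqrt{\rho_t})^2\,dm\,dt.\tag{9}$$
The infimum is over all path measures, of any mass and with any source. We set $F_m(P)=\infty$ when $J(P)=\infty$.

**Remark 1.** For $m=m_O$, problem (9) minimizes $J(P)$ subject to $p_t=\rho_t$ on $O$. This is the continuous version of the problem in [1]. Finite weights are included because they arise as limits of these hard constraints. Only the values of $\rho$ on $\operatorname{supp}m$ enter (9). If that support is a proper subset of $\mathbb T$, constant mass can always be arranged by modifying $\rho$ elsewhere.

Since $\partial_t\rho-\Delta\rho+\operatorname{div}(b\rho)$ has mean zero, $\rho$ solves (3) with a smooth $Y$. So there is a path measure $P^\rho$ with marginals $\rho$, and
$$V(m)\le J(P^\rho)<\infty\quad\text{for every }m.\tag{10}$$
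Capacity controls the unknown mass.

**Lemma 3.** *There are $M_0,c_0>0$, independent of $m$, such that $F_m(P)\ge c_0|P|\operatorname{cap}(m)$ whenever $|P|\ge M_0$.*

*Proof.* Assume $F_m(P)<\infty$. Put $u=u_{P_0}$, $h=\sqrt{p/u}-1$ and $g=\sqrt{\rho/u}-1$. On $[T/2,T]$, the function $u$ is comparable to $|P|$ and $|\nabla u|\le C|P|$. For large $|P|$ we therefore have $-1\le g\le-1/2$ and $|\nabla g|\le C$. Testing the capacity with $h/g$ gives
$$|P|\operatorname{cap}(m)\le C\Big(\int u(|\nabla h|^2+h^2)+\int u(h-g)^2dm\Big).$$
By (5), the integral of the right side over $[T/2,T]$ is at most $CF_m(P)$. ∎

We say that *the marginals of $P_n$ converge to those of $P$* if they converge weakly at every $t\in[0,T]$ and the densities converge in $L^1((0,T)\times\mathbb T)$. This includes convergence of the sources and of the masses.

**Proposition 1.** *Let $m_n\xrightarrow{\gamma}m$, and let $|P_n|$ and $F_{m_n}(P_n)$ be bounded. Along a subsequence, the marginals of $P_n$ converge to those of a path measure $P$ with $F_m(P)\le\liminf F_{m_n}(P_n)$.*

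*Proof.* See Appendix I. ∎

**Proposition 2.** *Problem (9) has a minimizer for every sensor measure $m\ne0$.*

*Proof.* A minimizing sequence has bounded mass by (10) and Lemma 3. Apply Proposition 1 with $m_n=m$. ∎

### A. The record of a particle

In place of multipliers, we use the history of a particle's visits to the sensors. Fix $m=c\nu$ and let $A^\epsilon_t=\int_0^t\nu_\epsilon(X_s)\,ds$.

For Brownian motion, the Kato condition makes the expectations of $A^\epsilon_t$ converge uniformly in $t$ and in the starting point. Hence $A^\epsilon$ converges, uniformly on $[0,T]$ in probability, to a continuous additive functional $A$ [20, Ch. IV]. Khas'minskii's lemma bounds every exponential moment of $A_T^\epsilon$, uniformly in $\epsilon$ and the starting point. Both facts pass to $R_x$ by Girsanov's theorem.

The *record* of a path is the finite measure $Z$ on $(0,T]\times\mathbb T$ defined by
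$$\langle g,Z\rangle=\int_0^Tg(t,X_t)\,dA_t.$$
Define $Z^\epsilon$ likewise from $A^\epsilon$. Let $Q_P$ be the law of $Z$ under $P$, restricted to $\{Z\ne0\}$, and write $\Lambda_\mu=Q_{R_\mu}$.

The second part of the next lemma shows that, for given Markov dynamics, the aggregate readings determine the law of the individual records.

**Lemma 4.** *(i) If $J(P)<\infty$ and $g\in C_c((0,T]\times\mathbb T)$, then*
$$\int\langle g,Z\rangle\,dP=\int_0^T\!\!\int g\,p\,d\nu\,dt.\tag{11}$$

*(ii) Let $\bar P$ be Markov with $J(\bar P)<\infty$. Let $P=a(X_0)\bar P$ and $P'=a'(X_0)\bar P$, where $a,a'\ge0$ are bounded. If $p=p'$ holds $dt\otimes\nu$-almost everywhere, then $Q_P=Q_{P'}$.*

*Proof.* (i) The formula holds for $Z^\epsilon$ and $\nu_\epsilon$ by Fubini's theorem. Finite entropy and the exponential moment bounds make $A_T^\epsilon$ uniformly integrable under $P$, so the left side converges. The right side converges by (6), (7) and dominated convergence.

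(ii) For $g\ge0$,
$$1-e^{-\langle g,Z^\epsilon\rangle}=\int_0^T(g\nu_\epsilon)(t,X_t)\exp\Big(-\int_t^T(g\nu_\epsilon)(s,X_s)\,ds\Big)dt.$$
By the Markov property, the last exponential has the same conditional expectation given $X_t$ under $P$ and $P'$. This expectation lies in $[0,1]$. Therefore
$$\Big|\int\big(1-e^{-\langle g,Z^\epsilon\rangle}\big)\,d(P-P')\Big|\le\int_0^T\!\!\int g\,|p-p'|\,d\nu_\epsilon\,dt.$$
The right side tends to zero by (7). Thus $\int(1-e^{-\langle g,Z\rangle})\,d(Q_P-Q_{P'})=0$ for all such $g$. Add an atom at $Z=0$ to one of the two laws so that their masses agree. They then have the same Laplace functional, and so they coincide. ∎

By (11), the trace of $p$ is linear in $P$. Hence $F_m$ is convex, and its second term depends only on $Q_P$.

### B. Uniqueness

We first show that the analogue of the regularity assumption in [1] holds automatically. The proof combines Markovization [4], [9] with Csiszár's infinite-slope argument [21].

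**Lemma 5.** *Every minimizer $P$ of (9) is Markov and is equivalent to $R_{P_0}$.*

*Proof.* Write $\mu=P_0$ and fix $\tau\in(0,T)$. Let $P^{(\tau)}$ have the same laws as $P$ on $[0,\tau]$ and on $[\tau,T]$, with the two parts conditionally independent given $X_\tau$. Its marginals are those of $P$. Since the prior is Markov,
$$J(P)=J(P^{(\tau)})+\mathcal D(P|P^{(\tau)}).$$
Optimality gives $P=P^{(\tau)}$, so $P$ is Markov.

Let $\varphi=dP/dR_\mu$, and let $\varphi_\tau$ be its conditional expectation given the path on $[0,\tau]$. The measure $\varphi_\tau R_\mu$ follows $P$ until time $\tau$ and the prior afterwards. For $0<\epsilon<\min\rho$, put
$$P^1=\tfrac12\big(P+\epsilon R+P^{\rho-\epsilon}\big),\qquad P^+=(P^1)^{(\tau)}.$$
The measure $P^+$ has marginals $p^1=(p+\rho)/2$, and $F_m(P^+)<\infty$. Keeping only the term whose past comes from $P$ and whose future comes from $R$, we find
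$$P^+\ge\frac{\epsilon}{4p^1_\tau(X_\tau)}\,\varphi_\tau R_\mu.\tag{12}$$

Let $P^s=(1-s)P+sP^+$. Write $J(P^s)=\mathcal D(P^s|R_{P_0^s})$ as an integral against a fixed dominating measure. The integrand is convex in $s$. Its difference quotients at zero therefore decrease as $s\downarrow0$, and they are bounded above by an integrable function. They tend to $-\infty$ wherever $P$ has zero density while $R_\mu$ and $P^+$ have positive densities.

If $R_\mu(\varphi=0<\varphi_\tau)>0$, then (12) shows that $J(P^s)$ has slope $-\infty$ at zero. The penalty increases by at most $Cs$, which contradicts optimality. So this event is null for every $\tau$. By Blumenthal's zero-one law, $\varphi_\tau\to\mathbb E_{R_\mu}[\varphi\mid X_0]=1$ almost everywhere as $\tau\downarrow0$. Hence $\varphi>0$ almost everywhere. ∎

The *unobservable subspace* of the prior is
$$\mathcal N(m)=\{z\text{ a finite signed measure}:\ u_z=0\text{ on }(0,T]\times\operatorname{supp}m\}.$$

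**Theorem 1 (The optimal set).** *Under Assumption 1, let $m\ne0$ be a sensor measure, and let $P$ minimize (9), with source $\mu$. There is a positive function $\Phi$ of the record, with $\Phi(0)=1$, such that the minimizers of (9) are exactly*
$$\Phi(Z)\,R_{\mu+z},\qquad z\in\mathcal N(m),\quad\mu+z\ge0.\tag{13}$$
*The source of (13) is $\mu+z$.*

*Proof.* Put $\Phi=dQ_P/d\Lambda_\mu$ on $\{Z\ne0\}$ and $\Phi(0)=1$. The data processing inequality gives
$$\mathcal D(Q_P|\Lambda_\mu)\le J(P),\tag{14}$$
with equality if and only if $P=\Phi(Z)R_\mu$.

Let $\mu'=\mu+z$ be as in (13). Lemma 4(ii), applied with $\bar P=R_{(\mu+\mu')/2}$, gives $\Lambda_{\mu'}=\Lambda_\mu$. The measure $P'=\Phi(Z)R_{\mu'}$ thus satisfies
$$Q_{P'}=Q_P,\qquad\mathcal D(P'|R_{\mu'})=\mathcal D(Q_P|\Lambda_\mu).$$
By (2), (11) and (14),
$$F_m(P')+\mathcal D(P_0'|\mu')\le F_m(P).$$
Hence $P'$ is optimal, its source is $\mu'$, and (14) is an equality. In particular $P=\Phi(Z)R_\mu$, and $\Phi$ can be taken positive by Lemma 5.

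Conversely, let $P'$ be any minimizer, with source $\mu'$. The midpoint $\bar P=(P+P')/2$ is optimal, so both terms of $F_m$ attain equality in the convexity inequality.

For the first term, strict convexity of $\mathcal D(\cdot|R_x)$ shows that $P^x=P'^x$ for $\mu\wedge\mu'$-almost every $x$. Thus $P=a(X_0)\bar P$ and $P'=a'(X_0)\bar P$, where $a=d\mu/d\bar P_0$ and $a'=d\mu'/d\bar P_0$.

For the second term, $p\mapsto(\sqrt p-\sqrt\rho)^2$ is strictly convex, and $p=p'=\rho$ where $c=\infty$. Thus $p=p'$ holds $dt\otimes\nu$-almost everywhere. Lemmas 5 and 4(ii) now give $Q_P=Q_{P'}$.

By the first part of the proof, $\bar P=\bar\Phi(Z)R_{\bar P_0}$ with $\bar\Phi>0$. Therefore
$$\bar\Phi\,\Lambda_\mu=Q_P=Q_{P'}=\bar\Phi\,\Lambda_{\mu'},$$
and so $\Lambda_\mu=\Lambda_{\mu'}$. By (11) and continuity, $\mu'-\mu\in\mathcal N(m)$. Finally, $\bar\Phi=\Phi$ holds $\Lambda_{\mu'}$-almost everywhere, so $P'$ has the form (13). ∎

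**Corollary 1 (Uniqueness from any window).** *Under Assumption 1, problem (9) has a unique minimizer if $\mathcal N(m)=\{0\}$. This holds, for every $T>0$, whenever $\operatorname{supp}m$ has nonempty interior.*

*Proof.* A solution of (1) that vanishes on $(0,T)\times O$, with $O$ open and nonempty, vanishes on $(0,T)\times\mathbb T$ by unique continuation [22]. Letting $t\downarrow0$ gives $z=0$. ∎

Unique continuation is applied here only to the smooth prior.

**Example 1 (One sensor in a pipe loop).** Let $d=1$, let $b$ be constant, and let $m=\infty\cdot\delta_0$. Then
$$u_z(t,0)=\sum_{j\in\mathbb Z}\hat z_j\,e^{-(4\pi^2j^2+2\pi\mathrm ijb)t}.$$
If this function vanishes on $(0,T]$, it vanishes for all $t>0$ by analyticity. For $b\ne0$ the exponents are distinct. Letting $t\to\infty$ then shows successively that all $\hat z_j$ vanish, so the bridge is unique. For $b=0$, the space $\mathcal N(m)$ consists of the odd measures. The source is then determined exactly up to exchanging mass between mirror points.

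## IV. Limits of Sensor Layouts

### A. Non-vanishing capacity

Identity (4) explains the form of the penalty in (9). The entropy contains the Dirichlet energy of $\sqrt p$, and a hard sensor imposes a Dirichlet condition on $\sqrt p-\sqrt\rho$. The remaining work is to show that the corrections near the sensors can be carried through time, with conserved mass, at no further cost.

**Proposition 3.** *If $m_n\xrightarrow{\gamma}m$, then $\limsup V(m_n)\le F_m(P)$ for every path measure $P$.*

*Proof.* See Appendix II. ∎

**Theorem 2 (Hellinger relaxation).** *Under Assumption 1, let $m_n\xrightarrow{\gamma}m\ne0$, and let $P_n$ minimize $F_{m_n}$. Then $V(m_n)\to V(m)$. Every subsequence has a further subsequence along which the marginals of $P_n$ converge to those of a minimizer of $F_m$. If $\mathcal N(m)=\{0\}$, the whole sequence of marginals converges.*

*Proof.* Since $\operatorname{cap}(m_n)\to\operatorname{cap}(m)>0$, the masses are bounded by (10) and Lemma 3. Within any subsequence, Propositions 1 and 3 give a further subsequence and a limit $P$ with
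$$V(m)\le F_m(P)\le\liminf V(m_n)\le\limsup V(m_n)\le V(m).$$
The last claim follows from Corollary 1. ∎

The limit weight $m$ depends only on the layouts. It does not depend on the drift or the data.

### B. Vanishing capacity

Now let $\kappa_n=\operatorname{cap}(m_n)>0$ tend to zero. With $e_n$ the equilibrium potential of $m_n$, the measure
$$\theta_n=\kappa_n^{-1}\big(|\nabla e_n|^2dx+(1-e_n)^2m_n\big)$$
describes where the capacity is located.

**Theorem 3 (Minimum Hellinger distance limit).** *Under Assumption 1, suppose that $\kappa_n\to0$ and $\theta_n\to\theta$ weakly. Then $\theta$ is a probability measure, and*
$$\frac{V(m_n)}{\kappa_n}\to\min_{\mu\ge0}L_\theta(\mu),\qquad L_\theta(\mu)=\int_0^T\!\!\int(\sqrt{u_\mu}-\sqrt\rho)^2\,d\theta\,dt.\tag{15}$$
*If $P_n$ minimizes $F_{m_n}$, then the sources $\mu_n$ have bounded mass, all their weak limit points minimize $L_\theta$, and $\|P_n-R_{\mu_n}\|_{TV}\to0$.*

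*Proof.* We have $\|e_n\|_{L^1}=\kappa_n$ and $\|e_n\|_{H^1}^2\le\kappa_n$. Interpolation with $H^1\subset L^6$ gives
$$\|e_n\|_{L^2}\le C\kappa_n^{7/10}=o(\sqrt{\kappa_n}).\tag{16}$$
Thus $\theta(\mathbb T)=1$. Moreover, uniformly for $u$ and $g$ bounded in $C^1(\mathbb T)$,
$$\int u|\nabla(ge_n)|^2+\int ug^2(1-e_n)^2dm_n=\kappa_n\int ug^2d\theta+o(\kappa_n).\tag{17}$$

*Upper bound for smooth sources.* Let $\mu$ be smooth and positive, and put $u=u_\mu$ and $g=\sqrt{\rho/u}-1$. Set
$$h_n=s_n+(g-s_n)e_n,\qquad y_n=(1+h_n)^2,\qquad p_n=uy_n.$$
Here $s_n(t)$ is the small root of the quadratic equation $\int p_n=\int u$. Since $\int e_n=\kappa_n$, we have $s_n=O(\kappa_n)$ in $C^1[0,T]$. The densities $p_n$ are uniformly bounded below.

Equation (3) holds with $2\sqrt{p_n}\,Y_n=u\nabla y_n+\alpha_n$, provided that
$$-\operatorname{div}\alpha_n=\partial_t\big(u(y_n-1)\big)+\operatorname{div}\big((y_n-1)(ub-\nabla u)\big).$$
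The right side has mean zero. Both $y_n-1$ and $\partial_ty_n$ are $O(e_n+\kappa_n)$ pointwise. By (16), there is a solution with $\|\alpha_n\|=o(\sqrt{\kappa_n})$. Hence $Y_n=\sqrt u\,\nabla h_n+o(\sqrt{\kappa_n})$ in $L^2$. Lemma 1(i) and (17), applied to $g-s_n$, yield
$$\limsup V(m_n)/\kappa_n\le\int_0^T\!\!\int ug^2\,d\theta\,dt=L_\theta(\mu).\tag{18}$$

*Upper bound for general sources.* Suppose $L_\theta(\mu)<\infty$. Then
$$\int_0^T\!\!\int u_\mu\,d\theta\,dt=\iint U(x,y)\,\mu(dx)\,\theta(dy)<\infty,$$
where $U(x,y)=\int_0^Tu_{\delta_x}(t,y)\,dt$. This kernel is continuous with values in $(0,\infty]$. By the Gaussian bounds it is comparable to $\int_0^Tk_t(x-y)\,dt$. Its convolution in $x$ with $k_s$ is therefore at most $CU$ for $s\le1$.

Put $\mu^s=k_s*\mu+s$. By dominated convergence, the integral of $u_{\mu^s}$ against $d\theta\,dt$ tends to that of $u_\mu$ as $s\downarrow0$. Also $u_{\mu^s}\to u_\mu$ pointwise for $t>0$. Scheffé's lemma gives $L_\theta(\mu^s)\to L_\theta(\mu)$. Thus (18) holds for every $\mu\ge0$.

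*Lower bound.* By (18) and Lemma 3, the masses of $P_n$ are bounded. Pinsker's inequality then gives the claim on total variation. Consider a subsequence with $\mu_n\to\mu$.

Fix $\epsilon,\tau>0$. Replacing $(P_n,\rho)$ by $(P_n+\epsilon R,\rho+\epsilon)$ does not increase the objective. Put
$$u_n=u_{\mu_n}+\epsilon,\qquad h_n=\sqrt{\frac{p_n+\epsilon}{u_n}}-1,\qquad g_n=\sqrt{\frac{\rho+\epsilon}{u_n}}-1,$$
where $p_n$ now denotes the marginals of $P_n$. The functions $u_n$ and $g_n$ converge in $C^2([\tau,T]\times\mathbb T)$. By (5), $h_n=O(\sqrt{\kappa_n})$ in $L^2(\tau,T;H^1)$, and
$$V(m_n)\ge\int_\tau^T\Big(\int u_n|\nabla h_n|^2+\int u_n(h_n-g_n)^2dm_n\Big)dt.$$

Write $h_n=g_ne_n+\phi_n$. Then $\phi_n\in H^1\cap L^2(m_n)$ for almost every $t$. Expand the squares and discard the terms quadratic in $\phi_n$. By (8), tested with $u_ng_n\phi_n$, half of the cross term equals
$$\int u_ne_n\nabla g_n\cdot\nabla\phi_n-\int\phi_n\nabla e_n\cdot\nabla(u_ng_n)-\int e_nu_ng_n\phi_n.$$
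After integrating the middle term by parts, this is $O(\|e_n\|_{L^2}\|\phi_n\|_{H^1})$. Its time integral is $o(\kappa_n)$ by (16). The remaining terms are given by (17), so
$$\liminf\frac{V(m_n)}{\kappa_n}\ge\int_\tau^T\!\!\int\big(\sqrt{u_\mu+\epsilon}-\sqrt{\rho+\epsilon}\big)^2d\theta\,dt.$$
Letting $\epsilon,\tau\downarrow0$ gives the lower bound $L_\theta(\mu)$. Together with (18), this proves the theorem. ∎

By strict convexity, two minimizers of $L_\theta$ differ by an element of $\mathcal N(\theta)$, defined as before.

**Corollary 2 (Classification of limits).** *Every sequence of nonzero sensor measures, and in particular every sequence of nonempty open observation regions, has a subsequence to which Theorem 2 or Theorem 3 applies.*

*Proof.* Extract a $\gamma$-limit by Lemma 2. If it is zero, the capacities tend to zero, and we extract a weak limit of $\theta_n$. ∎

## V. Application to Contamination Tracking

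We now regard $\rho$ as the true concentration and (1) as the transport model. Each sensor imposes $p=\rho$ on a ball of radius $r$.

### A. Finitely many sensors

Fix distinct centers $x_1,\dots,x_k$ and let $r\to0$.

For $d=1$, the embedding $H^1\subset C(\mathbb T)$ is compact, and the layouts $\gamma$-converge to $\infty\cdot\sum_j\delta_{x_j}$. Theorem 2 shows that the point constraints survive in the limit.

For $d=2,3$, the capacity tends to zero and is asymptotically shared equally among the balls. By Theorem 3, the estimated sources accumulate at solutions of
$$\min_{\mu\ge0}\ \sum_{j=1}^k\int_0^T\Big(\sqrt{u_\mu(t,x_j)}-\sqrt{\rho(t,x_j)}\Big)^2dt.$$
Every bridge in this sequence matches the readings exactly. Yet the limit follows the prior without any correction.

### B. Dense arrays

Let $d\in\{2,3\}$. Place $N=\ell^d$ disjoint balls of radius $r=r_N$ at the points of $\ell^{-1}\mathbb Z^d/\mathbb Z^d$, and put
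$$\beta_N=\frac{2\pi N}{\log(1/r)}\quad(d=2),\qquad\beta_N=4\pi Nr\quad(d=3).$$
If $N\to\infty$ and $\beta_N\to\beta\in[0,\infty]$, the layouts $\gamma$-converge to $\beta\,dx$ [10], [23]. Let $P_N$ be the bridge, which is unique by Corollary 1.

**Corollary 3 (Threshold for recovery).** *Let Assumption 1 hold, suppose that $\rho$ does not solve (1), and let $N\to\infty$.*

1. *If $\beta_N\to\infty$, the marginals of $P_N$ converge to $\rho$.*
2. *If $\beta_N\to\beta<\infty$, the masses $|P_N|$ converge to a limit strictly smaller than $M_\rho$.*

*In particular, $|P_N|\to M_\rho$ if and only if $\beta_N\to\infty$.*

*Proof.* For $\beta=\infty$, finite cost in the limit problem forces $p=\rho$, and Theorem 2 applies.

For $0<\beta<\infty$, the marginals converge to those of the unique minimizer $P$ for $m=\beta\,dx$. The function
$$F_m(sP)=s\big(J(P)+\beta T|P|\big)-2\beta\sqrt s\int_0^T\!\!\int\sqrt{p\rho}+\beta TM_\rho$$
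is minimal at $s=1$. Differentiating there gives
$$\beta T\,(M_\rho-|P|)=V(m)+J(P).$$
The right side is positive, since $V(m)=0$ would make $\rho$ a solution of (1).

For $\beta=0$, periodicity gives $\theta=dx$ in Theorem 3. The minimizer $\mu$ of $L_\theta$ is unique. The same scaling argument gives $T(M_\rho-\mu(\mathbb T))=L_\theta(\mu)>0$.

The final statement follows by passing to subsequences. ∎

### C. Discussion

Observability and capacity answer different design questions. Observability determines the ambiguity of the estimate. Capacity determines how strongly the readings can correct a wrong transport model. All the arrays in Corollary 3 are observable, have exact readings, and become dense in the domain. Only those with $\beta_N\to\infty$ recover the mass.

In dimensions two and three, the size assigned to a sensor therefore acts as a weight on its data. This suggests keeping that size fixed when a computational mesh is refined.

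## VI. Conclusion

For periodic incompressible diffusions in dimension at most three, and smooth positive data of constant mass, we determined the optimal set of the bridge problem with incomplete information. We also classified its limits under arbitrary changes of the sensor layout, and found that hard constraints relax to Hellinger penalties.

The results concern a fixed positive diffusivity, and they do not prove convergence of a particular finite-state scheme. Such a theorem for pipe networks remains open, as do convergence rates and the case of readings that vanish.

## Appendix I: Proof of Proposition 1

Let $(p_n,Y_n)$ be the flows from Lemma 1(i), and put $G_n=\nabla\sqrt{p_n}$. By (3), the curves $t\mapsto\int\phi\,p_n(t)$ are uniformly $1/2$-Hölder for each smooth $\phi$. Along a subsequence, $p_n(t)$ converges weakly for every $t$ to a weakly continuous curve $p(t)$, and $Y_n\rightharpoonup Y$ in $L^2$.

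By (6), $\nabla p_n$ is bounded in $L^1((\tau,T)\times\mathbb T)$. In that space, $p_n-k_\epsilon*p_n$ therefore has norm at most $C_\tau\sqrt\epsilon$. The mollified densities converge and the masses are bounded, so $p_n\to p$ in $L^1((0,T)\times\mathbb T)$. Consequently $\sqrt{p_n}\to\sqrt p$ in $L^2$, and $(p,Y)$ is a flow. Away from $t=0$, we also have $G_n\rightharpoonup G=\nabla\sqrt p$.

The inequality $\int p_n^{5/3}\le|P_n|^{2/3}\|\sqrt{p_n}\|_{L^6}^2$ makes $p_n\log p_n$ uniformly integrable on $(\tau,T)\times\mathbb T$. Along a further subsequence, for almost every $t$,
$$H(p_n(t))\to H(p(t)),\qquad\sqrt{p_n(t)}\to\sqrt{p(t)}\ \text{ in }L^2.$$

Define the static cost
$$S_m(p;\rho)=\int|\nabla\sqrt p|^2+\int(\sqrt p-\sqrt\rho)^2dm.$$
With $f=\sqrt p-\sqrt\rho$, we have
$$S_m(p;\rho)=E_m(f)-2\int f\Delta\sqrt\rho+\int|\nabla\sqrt\rho|^2.\tag{19}$$
The last two terms are continuous in $f\in L^2$.

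Choose $I=[t_1,t_2]$ with endpoints at which the entropies converge. By (4) with $u=1$,
$$F_{m_n}(P_n)\ge\int_IS_{m_n}(p_n;\rho)\,dt+\|Y_n-G_n\|_I^2+\tfrac12\big[H(p_n(t))\big]_{t_1}^{t_2}.$$
The first term passes to the lower limit by (19), $\gamma$-convergence and Fatou's lemma. The second passes by weak lower semicontinuity. Applying (4) to $(p,Y)$, we obtain
$$\liminf F_{m_n}(P_n)\ge\|Y\|_I^2+\int_I\int(\sqrt p-\sqrt\rho)^2dm\,dt.$$
Let $I$ increase to $(0,T)$, and take the path measure provided by Lemma 1(i). ∎

## Appendix II: Proof of Proposition 3

Assume $F_m(P)<\infty$. Let $(p,Y)$ be its flow from Lemma 1(i), and put $G=\nabla\sqrt p$.

If $E_m(f)=\infty$ for all $f\ne0$, then $p=\rho$, and $F_{m_n}(P)=F_m(P)$ for every $n$. Otherwise, $\gamma$-convergence provides, for large $n$, functions $w_n$ with
$$\int w_n^2=1,\qquad\sup_nE_{m_n}(w_n)<\infty.$$
We use them below to restore conservation of mass.

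*Step 1: the transport cost.* For a curve of densities $q\in C^1([0,T];L^2)$ with constant mass, put
$$K_t(q)=\sup_{\psi\in C^\infty(\mathbb T)}\Big\{\langle\partial_tq+\operatorname{div}(bq),\psi\rangle-\int q|\nabla\psi|^2\Big\}.$$
Both $K_t$ and $S_m$ are convex and positively homogeneous, the latter jointly in its two arguments.

Call $q$ *regular* if, in addition, it has a positive lower bound and $\sup_t\|\sqrt{q_t}\|_{H^1}<\infty$. For regular $q$, the Riesz representation theorem gives a field $\alpha$ with
$$\partial_tq+\operatorname{div}(bq+\alpha)=0,\qquad\|\alpha/(2\sqrt q)\|^2\le\int_0^TK_t(q)\,dt.$$
Then $q$ is a flow with field $\alpha/(2\sqrt q)+\nabla\sqrt q$. By Lemma 1,
$$V(m_n)\le\int_0^T\big(S_{m_n}(q;\rho)+K_t(q)\big)dt+\tfrac12\big[H(q_t)\big]_0^T.\tag{20}$$

Suppose that $q_n$ and $q$ are regular with a common positive lower bound, and that $q_n\to q$ in $C^1([0,T];L^2)$. We claim that
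$$\limsup\int_0^TK_t(q_n)\,dt\le\int_0^TK_t(q)\,dt.\tag{21}$$
The distributions $\xi_n=\partial_tq_n+\operatorname{div}(bq_n)$ have mean zero. They converge in $H^{-1}$, uniformly in $t$, to the corresponding $\xi$. Hence $K_t(q_n)$ is uniformly bounded, and it suffices to argue at a fixed time.

Nearly maximizing functions $\psi_n$ of mean zero are bounded in $H^1$, and $\sqrt{q_n}\nabla\psi_n$ is bounded in $L^2$. Along a subsequence realizing the upper limit, a weak limit $\psi$ therefore satisfies
$$\limsup K_t(q_n)\le\langle\xi,\psi\rangle-\int q|\nabla\psi|^2.$$

It remains to approximate $\psi$ by smooth functions in the seminorm $\|\sqrt q\,\nabla\psi\|_{L^2}$. This density property is known (see [24]), and we recall a proof. By truncation, assume that $\psi$ is bounded. Put $v=\sqrt q$. Let $\omega_\delta$ be the periodization of the probability density proportional to $\exp(-\sqrt{1+|x|^2/\delta^2})$, and set
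$$v_\delta=\omega_\delta*v,\qquad\psi_\delta=\frac{\omega_\delta*(v\psi)}{v_\delta}.$$
Since $v$ and $v\psi$ belong to $H^1$, we have $v_\delta\nabla\psi_\delta\to v\nabla\psi$ in $L^2$. The bound $|\nabla\omega_\delta|\le\omega_\delta/\delta$ gives $|\nabla\psi_\delta|\le C/\delta$. Since the kernel is even, $\|v-v_\delta\|_{L^2}=o(\delta)$. Thus $v\nabla\psi_\delta\to v\nabla\psi$ in $L^2$. As $v$ is bounded below, also $\langle\xi,\psi_\delta\rangle\to\langle\xi,\psi\rangle$. This proves (21).

*Step 2: correction at each time.* Fix small $0<\sigma<\tau$, and let $I=[\tau-\sigma,T-\tau+\sigma]$. Put $f=\sqrt p-\sqrt\rho$. For $j>0$ and $t\in I$, minimize
$$E_{m_n}(\cdot)+j\|\cdot-f(t)\|_{L^2}^2.$$
The minimizer depends linearly and continuously on $f(t)$, so it is measurable in $t$. The minimum is at most $j\|f(t)\|_{L^2}^2$. As $n\to\infty$, it converges to the corresponding minimum for $m$, which is at most $E_m(f(t))$.

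Use dominated convergence and let $j=j_n$ tend to infinity slowly. This gives functions $f_n\to f$ in $L^2(I\times\mathbb T)$ with
$$\limsup\int_IE_{m_n}(f_n)\,dt\le\int_IE_m(f)\,dt.$$
Set $p_n=(\sqrt\rho+f_n)^2$. Replacing $\sqrt\rho+f_n$ by its absolute value does not increase the static cost. Hence (19) yields
$$\limsup\int_IS_{m_n}(p_n;\rho)\,dt\le\int_IS_m(p;\rho)\,dt.\tag{22}$$
The $f_n$ are bounded in $L^2(I;H^1)$. Since $d\le3$, interpolation gives $f_n\to f$ in $L^2(I;L^4)$. Thus $p_n\to p$ in $L^1(I;L^2)$.

*Step 3: smoothing in time.* Let $\eta_\sigma$ be a smooth probability density supported in $(-\sigma,\sigma)$, and let $\lambda=1-2\tau/T$. For a function $\phi$ on $I$, write
$$\bar\phi(t)=(\eta_\sigma*\phi)(\tau+\lambda t),\qquad0\le t\le T.$$
Then $\bar p_n\to\bar p$ in $C^1([0,T];L^2)$. The mass defect $\delta_n(t)=\int(\bar p_n-\bar p)$ tends to zero in $C^1$.

Smoothing has changed the data from $\rho$ to $\bar\rho$. To restore them, fix a small $\epsilon>0$ and define $\zeta$ by
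$$\rho=(1-\epsilon)\bar\rho+\epsilon\zeta.$$
The function $\zeta$ has constant mass, and $\zeta\to\rho$ in $C^2$ as $\tau\to0$. Take $\tau$ so small, depending on $\epsilon$, that $\|\zeta-\rho\|_{C^2}\le\frac12\min\rho$. Put
$$q_n=(1-\epsilon)\big(\bar p_n+(\|\delta_n\|_\infty-\delta_n)w_n^2\big)+\epsilon\zeta.$$
These curves have constant mass and are regular, with a common positive lower bound. They converge in $C^1([0,T];L^2)$ to the regular curve $q=(1-\epsilon)\bar p+\epsilon\zeta$.

*Step 4: the cost of $q_n$.* We estimate the three terms of (20). First, $S_{m_n}(w_n^2;0)=E_{m_n}(w_n)$ is bounded. Joint convexity, homogeneity and (22) give
$$\limsup\int_0^TS_{m_n}(q_n;\rho)\,dt\le\frac{1-\epsilon}{\lambda}\int_IS_m(p;\rho)\,dt+C\epsilon.$$

Second, $\partial_tp+\operatorname{div}(bp+\alpha)=0$ with $\alpha=2\sqrt p\,(Y-G)$. The curve $\bar p$ solves the same equation with $\alpha$ replaced by $\lambda\bar\alpha+\lambda\overline{bp}-b\bar p$. We have $|\lambda\overline{bp}-b\bar p|\le C\tau\bar p$. By (21) and Jensen's inequality,
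$$\limsup\int_0^TK_t(q_n)\,dt\le(1-\epsilon)\big(\|Y-G\|_I+C\tau\big)^2+C\epsilon.$$

Third, $H(q_n(t))\to H(q_t)$ for every $t$. Use convexity of $x\log x$ at $t=T$ and its superadditivity at $t=0$. This gives
$$\big[H(q_t)\big]_0^T\le(1-\epsilon)\big[H(\bar p_t)\big]_0^T+C\epsilon\log(1/\epsilon).$$

Now let $\sigma\to0$. Jensen's inequality and continuity of $H(p_t)$ give $\limsup H(\bar p_T)\le H(p_{T-\tau})$. Lower semicontinuity gives $\liminf H(\bar p_0)\ge H(p_\tau)$.

Insert the three estimates in (20), and apply (4) with $u=1$ on $[\tau,T-\tau]$. By (6), the factor $1/\lambda$ and the term $C\tau$ contribute $O(\tau\log(1/\tau))$. We obtain
$$\limsup V(m_n)\le(1-\epsilon)F_m(P)+C\tau\log(1/\tau)+C\epsilon\log(1/\epsilon).$$
Let first $\tau\to0$ and then $\epsilon\to0$. ∎
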